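# A short proof of sharp adaptivity in linear regression with infinitely many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Goldenshluger and Tsybakov that blockwise Stein shrinkage of a penalized least squares fit attains Pinsker's bound, uniformly over a scale of ellipsoids. Stein's rule is compared with the linear oracle pointwise, by a Lipschitz estimate in one variable. Neither Stein's identity nor Pinsker's theorem is used. The printed theorem needs a correction, because for regressors equal to $\pm1$ its predictor has infinite risk. We prove the theorem for the positive-part rule under the original assumptions, and for the original rule on every design for which it is true.

*Key words and phrases.* Adaptive prediction, blockwise Stein's rule, Pinsker's bound, random design, coupling.

## 1. Introduction

Let a response $y$ depend on random regressors $x_1,x_2,\ldots$ through

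$$y=\sum_{k=1}^\infty\theta_kx_k+\varepsilon,\tag{1}$$

where $\theta\in\ell_2$ is unknown, the error $\varepsilon$ has known variance $\sigma^2>0$, and the series converges in mean square. From independent copies $(y(t),x_1(t),x_2(t),\ldots)$, $t=1,\ldots,n$, and the regressors of one more copy, one wants to predict its response $y(n+1)$.

Shibata (1981) and Breiman and Freedman (1983) studied least squares prediction in this model. Goldenshluger and Tsybakov (2003) showed that the minimax risk over ellipsoids is asymptotically that of Pinsker (1980). Goldenshluger and Tsybakov (2001), cited below as GT, constructed a blockwise Stein predictor that does not depend on the ellipsoid. Their main results, Theorems 2 and 3, assert that it attains this risk.

For independent Gaussian observations, such results are usually derived from Stein's identity and the oracle inequality of Donoho and Johnstone (1995); see Tsybakov (2009), Chapter 3. GT extend these tools to correlated data. They then expand the inverse Gram matrix in a series, carry a random bias through the oracle risk, and bound fourth moments on an exceptional event. We know of no other proof for model (1). A different extension of Stein's identity, to non-Gaussian noise, is used by Fathi, Goldstein, Reinert and Saumard (2022).

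The present proof starts from an elementary observation. On each block, the positive-part Stein rule *equals* the linear oracle on a certain sphere, and their difference is at most twice the distance to that sphere. This is a deterministic statement, so bias and correlation need no separate treatment. It remains to see that the fit is close to the sphere. This follows from a polar decomposition of the design and the variance of a noncentral $\chi^2$ variable. Apart from elementary facts, we quote only Bernstein's inequality.

The ingredients have precedents. The spherical picture is the heuristic of Stein (1956), developed by Beran (1996) and Brown and Zhao (2012). Direct comparison of empirical and oracle block weights goes back to Efroimovich and Pinsker (1984). Whitening the noise given the design appears in work on asymptotic equivalence [Reiß (2008), Meister (2011)]. Lemma 3 below combines Pinsker's saddle point calculation with the shift of blocks in Lemma 4 of GT, and is proved in full.

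Section 2 states the results and explains the correction. Section 3 collects the tools, and Section 4 contains the proofs. The Appendix is needed only for the rule without positive part.

## 2. The prediction method and its risk

The assumptions are those of GT.

**Assumption 1.** The $x_k$ are independent, centered and of unit variance. For some $H>0$ and $c_*<\infty$, one has $\mathbb E\exp(ux_k^2)\le c_*$ for all $k$ and all $|u|<H$.

**Assumption 2.** The error has law $\mathcal N(0,\sigma^2)$ and is independent of the regressors.

**Assumption 3.** The set $\mathcal I=\{1,\ldots,N\}$, where $N\asymp\sqrt n/\ln n$, is split into consecutive blocks $B_1,\ldots,B_J$ of sizes

$$n_1=\nu_n,\qquad n_j=\lfloor(1+\rho_n)^{j+\nu_n}\rfloor,\quad j=2,\ldots,J.$$

Here $\rho_n=1/\ln\ln n$ and $\nu_n=\lfloor\rho_n^{-1}\ln\rho_n^{-1}\rfloor$.

A subscript $(j)$ denotes the subvector or principal submatrix indexed by $B_j$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Put $v=\sigma^2/n$ and $\lambda_j=vn_j$.

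Let $X=(x_k(t))$ be the $n\times N$ design matrix and $Y=(y(1),\ldots,y(n))'$. Define

$$\tilde y=(X'X+I)^{-1}X'Y,\qquad G=X'X/n,\qquad S=G(G+n^{-1}I)^{-2}.$$

Given all the regressors, the penalized fit $\tilde y$ is Gaussian with covariance $vS$. The estimator of GT and its positive-part version are

$$\hat\theta^*_{(j)}=\Big(1-\frac{\lambda_j}{\|\tilde y_{(j)}\|^2}\Big)\tilde y_{(j)},\qquad
\hat\theta^+_{(j)}=\Big(1-\frac{\lambda_j}{\|\tilde y_{(j)}\|^2}\Big)_+\tilde y_{(j)}.\tag{2}$$

Both are set to zero beyond coordinate $N$ and on any block where $\tilde y_{(j)}=0$. Let $\hat y^*$ and $\hat y^+$ be the corresponding predictors $\sum_k\hat\theta_kx_k(n+1)$.

For $L>0$ and a positive nondecreasing sequence $a_k\to\infty$, let $\Theta(a,L)=\{\theta:\sum_ka_k^2\theta_k^2\le L^2\}$. Since the $x_k$ are orthonormal, the maximal excess risk of either predictor is

$$\mathcal R[\hat y;\Theta]:=\sup_{\theta\in\Theta}\mathbb E[\hat y-y(n+1)]^2-\sigma^2=\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2 .$$

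Pinsker's weights and Pinsker's bound are

$$\ell_k=(1-c_na_k)_+,\qquad r_n=v\sum_k\ell_k,\qquad\text{where } c_n>0 \text{ solves } v\sum_ka_k\ell_k=c_nL^2.\tag{3}$$

Fix positive constants $a_{\min},a_{\max},L_{\min},L_{\max},\beta_0,\beta_1$ with $2\beta_1/(2\beta_1+1)<\beta_0\le\beta_1$. The *scale* $\mathcal A$ consists of the pairs $(a,L)$ such that $a$ is nondecreasing,

$$a_{\min}k^{\beta_0}\le a_k\le a_{\max}k^{\beta_1}\ \text{ for all }k,\qquad L_{\min}\le L\le L_{\max}.$$

Call $\hat y$ *sharp adaptive* if, for every scale,

$$\sup_{(a,L)\in\mathcal A}\left|\frac{\mathcal R[\hat y;\Theta(a,L)]}{r_n}-1\right|\longrightarrow0,\qquad n\to\infty.\tag{4}$$

This contains the conclusion of Theorem 3 of GT. Taking $\beta_0=\beta_1>1/2$ gives the conclusion of their Theorem 2. In that case no predictor improves on $r_n$ asymptotically [Goldenshluger and Tsybakov (2003)]. That lower bound, which GT also quote, explains the terminology and is not used here.

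**Theorem 1.** *Under Assumptions 1–3 the predictor $\hat y^+$ is sharp adaptive.*

GT state their theorems for $\hat y^*$ under Assumptions 1–3 alone. In that form they are false.

**Example.** Let the $x_k$ be independent and uniform on $\{-1,1\}$, so that Assumption 1 holds. With probability $2^{-nN}$ all entries of $X$ equal 1. On this event every coordinate of $\tilde y$ equals $W=\sum_ty(t)/(nN+1)$, and (2) gives $\hat\theta^*_1=W-v/W$. Given the regressors, $W$ is a nondegenerate normal variable, so $1/W$ is not square integrable. Hence $\hat y^*$ has infinite risk for every $n$ and every $\theta$.

Let $\mu_j$ be the smallest eigenvalue of $S_{(j)}$. Display (42) of GT requires a bound on $\mathbb E\mu_j^{-2}$. They obtain it from the claim that the eigenvalues of $S$ are at least $C/N$, but $S$ is singular whenever $G$ is. A weak form of the missing bound is

$$\max_j\mathbb E\mu_j^{-2}=O(n^K)\quad\text{for some }K<\infty.\tag{5}$$

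It holds if the $x_k$ have uniformly bounded densities, for instance if they are Gaussian (Lemma 5 in the Appendix). The next theorem shows that (5) suffices, and determines exactly when the printed statement holds. Let $D_n$ be the value of $\mathbb E\|\hat\theta^*\|^2$ at $\theta=0$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

(i) *The predictor $\hat y^*$ is sharp adaptive if*

$$D_n=O(n^{-\gamma})\quad\text{for every }\gamma<1.\tag{6}$$

*If (6) fails, then $\mathcal R[\hat y^*;\Theta(\{k^\beta\},1)]/r_n$ is unbounded for some $\beta>1/2$.*

(ii) *Condition (5) implies (6).*

(iii) *Without any further condition, there are events $\Omega_n$ depending only on $X$, with $\mathbb P(\Omega_n^c)=O(n^{-p})$ for every $p$, such that uniformly on every scale*

$$\sup_{\theta\in\Theta(a,L)}\mathbb E\big[\|\hat\theta^*-\theta\|^2\mathbf 1(\Omega_n)\big]\le r_n(1+o(1)).$$

## 3. The tools

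Theorem 1 uses Lemmas 1–3, and Theorem 2 also uses Lemma 4. Throughout, $\theta_{\mathcal I}=(\theta_1,\ldots,\theta_N)'$ and $\tau=\sum_{k>N}\theta_k^2$. We take $n$ sufficiently large. This threshold and the constants $c,C$ do not depend on $\theta$ or on the member of the scale.

### 3.1. Coupling with a sequence model

Let $\Omega_n=\{\|G-I\|_F\le1/2\}$.

**Lemma 1.** *Under Assumptions 1–3, $\mathbb P(\Omega_n^c)=O(n^{-p})$ for every $p$, and*

$$\tfrac12I\preceq S\preceq2I,\qquad\|S-I\|_F\le2\qquad\text{on }\Omega_n.\tag{7}$$

*Moreover, there is a vector $z\sim\mathcal N(\theta_{\mathcal I},vI)$, defined on the same probability space as $\tilde y$, such that for $\|\theta\|\le R$,*

$$\mathbb E\|\tilde y-z\|^2\le C(n^{-1}+\tau),\tag{8}$$

*where $C$ may depend on $R$.*

### 3.2. An oracle inequality for arbitrary data

For $t\ge0$ and $\lambda>0$,

$$\min_{h\in\mathbb R}\{(1-h)^2t+h^2\lambda\}=\frac{t\lambda}{t+\lambda},\qquad\text{attained at }h=\frac t{t+\lambda}.\tag{9}$$

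Put $m_j=\|\theta_{(j)}\|^2+\lambda_j$ and $h_j=1-\lambda_j/m_j$. By (9), the blockwise linear oracle $\bar\theta=(h_1z_{(1)},\ldots,h_Jz_{(J)},0,0,\ldots)$ has risk

$$r(\theta):=\mathbb E\|\bar\theta-\theta\|^2=\sum_{j=1}^J\min_h\big\{(1-h)^2\|\theta_{(j)}\|^2+h^2\lambda_j\big\}+\tau.\tag{10}$$

**Lemma 2.** *Let $z\sim\mathcal N(\theta_{\mathcal I},vI)$, and let $\hat\theta^+$ be computed by (2) from any random vector $\tilde y$ on the same probability space. Then*

$$\Big|\big(\mathbb E\|\hat\theta^+-\theta\|^2\big)^{1/2}-r(\theta)^{1/2}\Big|\le3\big(\mathbb E\|\tilde y-z\|^2\big)^{1/2}+4\sqrt{vJ}.$$

Lemmas 1 and 2 are proved in Section 4.

### 3.3. The blockwise oracle attains Pinsker's bound

**Lemma 3.** *If $\eta\ge0$ and $n_{j+1}\le(1+\eta)n_j$ for all $j<J$, then*

$$r_n\le\sup_{\theta\in\Theta(a,L)}r(\theta)\le(1+\eta)r_n+vn_1+L^2/a_N^2.\tag{11}$$

*Also, for every integer $d\ge1$,*

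$$\tfrac14\min(vd,\,L^2/a_d^2)\le r_n\le vd+L^2/a_d^2.\tag{12}$$

**Proof.** Since $c_na_k\ell_k=(1-\ell_k)\ell_k$, definition (3) gives

$$r_n=c_n^2L^2+v\sum_k\ell_k^2.\tag{13}$$

Let $\kappa_j$ be the first index of $B_j$, and take $h=\ell_{\kappa_j}$ in (10). For $k\in B_j$ we have $0\le1-\ell_{\kappa_j}\le c_na_k$, so the bias terms sum to at most $c_n^2L^2$. The $\ell_k$ are nonincreasing, so

$$n_j\ell_{\kappa_j}^2\le(1+\eta)\sum_{k\in B_{j-1}}\ell_k^2,\qquad j\ge2.$$

The variance terms therefore sum to at most $vn_1+(1+\eta)v\sum_k\ell_k^2$. Since $\tau\le L^2/a_N^2$, the upper bound in (11) follows from (13).

Next take $\theta_k^2=v\ell_k/(c_na_k)$. This point lies in $\Theta(a,L)$ by (3). By (9), $(1-h)^2\theta_k^2+h^2v\ge v\ell_k$ for every $h$ and $k$. Summing over $k$, with $h=h_j$ on $B_j$ and $h=0$ for $k>N$, gives $r(\theta)\ge r_n$. Summing with $h=\mathbf 1(k\le d)$ gives the upper bound in (12).

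Finally, if $c_na_d\ge1/2$, then $r_n\ge L^2/(4a_d^2)$ by (13). Otherwise $\ell_1,\ldots,\ell_d\ge1/2$, and $r_n\ge vd/2$ by (3). □

### 3.4. Removing the positive part

For $u\in\mathbb R^d\setminus\{0\}$ let $T(u)=(1-vd/\|u\|^2)u$ and $T^+(u)=(1-vd/\|u\|^2)_+u$.

**Lemma 4.** *Let $\zeta\sim\mathcal N_d(0,v\Sigma)$ with $\Sigma\ne0$. For every $b\in\mathbb R^d$,*

$$\mathbb E\|T(b+\zeta)-T^+(b+\zeta)\|^2\le\mathbb E\|T(\zeta)\|^2.\tag{14}$$

*If $d\ge3$ and the smallest eigenvalue $\mu$ of $\Sigma$ is positive, then*

$$\mathbb E\|T(\zeta)\|^2\le v\big(\|\Sigma-I\|_F^2+6\big)/\mu.\tag{15}$$

The proof is in the Appendix.

## 4. Proofs

**Proof of Lemma 1.** We use Bernstein's inequality in the following form [see Vershynin (2018), Section 2.8]. If $W_1,\ldots,W_n$ are i.i.d. with $\mathbb Ee^{\alpha|W_1|}\le A$ for some $\alpha>0$, then

$$\mathbb P\Big(\Big|\frac1n\sum_tW_t-\mathbb EW_1\Big|>u\Big)\le2e^{-cnu^2},\qquad0<u\le1,$$

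where $c>0$ depends only on $\alpha$ and $A$.

Since $|x_kx_l|\le(x_k^2+x_l^2)/2$, this applies to each entry of $G$ with $\alpha=H/2$ and $A=c_*$. We have $\mathbb EG=I$, so the choice $u=1/(2N)$ gives

$$\mathbb P(\Omega_n^c)\le2N^2\exp\{-cn/(4N^2)\}.$$

This is $O(n^{-p})$ for every $p$, because $n/N^2\asymp\ln^2n$.

To an eigenvalue $g$ of $G$ corresponds the eigenvalue $s=g/(g+n^{-1})^2$ of $S$. Always $0\le s\le n$. On $\Omega_n$ we have $1/2\le g\le3/2$, and hence $0\le1/g-s\le8/n$. Thus $1/2\le s\le2$ and $|s-1|\le2|g-1|+8/n$. It follows that $\|S-I\|_F\le1+8\sqrt N/n\le2$, which proves (7).

Write $Y=X\theta_{\mathcal I}+w+e$, where $w(t)=\sum_{k>N}\theta_kx_k(t)$ and $e(t)=\varepsilon(t)$. Then $X,w,e$ are independent, $\mathbb Ew=0$ and $\mathbb Eww'=\tau I$. Take a polar decomposition $X=\sqrt n\,UG^{1/2}$, where the $n\times N$ matrix $U$ is a measurable function of $X$ with $U'U=I$. (If $G$ is singular, complete $U$ on the kernel by Gram–Schmidt.) Set

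$$z=\theta_{\mathcal I}+n^{-1/2}U'e.$$

Given $X$, and hence unconditionally, $z\sim\mathcal N(\theta_{\mathcal I},vI)$. Since $(X'X+I)^{-1}X'=n^{-1/2}S^{1/2}U'$,

$$\tilde y-z=-(X'X+I)^{-1}\theta_{\mathcal I}+n^{-1/2}(S^{1/2}-I)U'e+n^{-1/2}S^{1/2}U'w.$$

Given $X$, the first term is constant and the other two are independent and centered. Therefore

$$\mathbb E\big[\|\tilde y-z\|^2\mid X\big]=\|(X'X+I)^{-1}\theta_{\mathcal I}\|^2+v\|S^{1/2}-I\|_F^2+\frac\tau n\operatorname{tr}S.$$

On $\Omega_n$ this is at most $4R^2/n^2+4v+2N\tau/n$, by (7) and $|\sqrt s-1|\le|s-1|$. Everywhere it is at most $R^2+N(\sigma^2+R^2)$, because $0\le s\le n$. Taking expectations gives (8). □

**Proof of Lemma 2.** Fix $j$ and consider

$$f(u)=(u-\lambda_j/u)_+-h_ju\quad(u>0),\qquad f(0)=0.$$

This function is continuous. Its derivative is $-h_j$ for $u^2<\lambda_j$ and $1-h_j+\lambda_j/u^2$ for $u^2>\lambda_j$. As $0\le h_j\le1$, it is 2-Lipschitz. Also $f(\sqrt{m_j})=0$. Hence

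$$\|\hat\theta^+_{(j)}-h_j\tilde y_{(j)}\|=\big|f(\|\tilde y_{(j)}\|)\big|\le2\big|\|\tilde y_{(j)}\|-\sqrt{m_j}\big|,$$

and the triangle inequality gives

$$\|\hat\theta^+_{(j)}-h_jz_{(j)}\|\le3\|\tilde y_{(j)}-z_{(j)}\|+2\big|\|z_{(j)}\|-\sqrt{m_j}\big|.\tag{16}$$

Since $m_j=\mathbb E\|z_{(j)}\|^2$,

$$\mathbb E\big(\|z_{(j)}\|-\sqrt{m_j}\big)^2\le\frac{\operatorname{Var}\|z_{(j)}\|^2}{m_j}=\frac{4v\|\theta_{(j)}\|^2+2v\lambda_j}{m_j}\le4v.$$

Apply Minkowski's inequality to (16), jointly in $j$ and the sample point:

$$\big(\mathbb E\|\hat\theta^+-\bar\theta\|^2\big)^{1/2}\le3\big(\mathbb E\|\tilde y-z\|^2\big)^{1/2}+4\sqrt{vJ}.$$

The lemma follows from (10) and the triangle inequality in $L^2$. □

**Proof of Theorem 1.** In Assumption 3 we have $(1+\rho_n)^{\nu_n}\sim\rho_n^{-1}$. Thus $n_2\le n_1$ and $\min_jn_j\to\infty$. For $j\ge2$ we have $n_{j+1}\le(1+\rho_n)(n_j+1)$, so Lemma 3 applies with $\eta=o(1)$. Since $n_J\le N$, we also have $J+n_1=O(\rho_n^{-1}\ln n)$.

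All the following bounds are uniform over $\mathcal A$. Taking $d=\lceil n^{1/(2\beta_1+1)}\rceil$ in (12) gives $r_n\ge cn^{-2\beta_1/(2\beta_1+1)}$. The exponent $2\beta_1/(2\beta_1+1)$ is smaller than both $1$ and $\beta_0$, so

$$(J+n_1)/n+L^2/a_N^2=o(r_n).\tag{17}$$

On $\Theta(a,L)$ we have $\|\theta\|\le L_{\max}/a_{\min}$ and $\tau\le L^2/a_N^2$. Lemmas 1 and 2 and (17) now give

$$\mathcal R[\hat y^+;\Theta(a,L)]^{1/2}=\sup_{\theta\in\Theta(a,L)}r(\theta)^{1/2}+o(r_n^{1/2}).$$

By (11) and (17), the right side is $r_n^{1/2}(1+o(1))$. □

**Proof of Theorem 2.** Let $\mathcal F$ be the $\sigma$-field generated by all the regressors. Given $\mathcal F$, the vector $\tilde y_{(j)}$ is Gaussian with covariance $vS_{(j)}$, and it is centered when $\theta=0$. If $S_{(j)}=0$, the rows of $S^{1/2}$ indexed by $B_j$ vanish. Then $\tilde y_{(j)}=0$ and both estimators vanish on that block.

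Let $D(X)$ be the value of $\mathbb E[\|\hat\theta^*\|^2\mid X]$ at $\theta=0$, so that $\mathbb ED(X)=D_n$. Applying (14) to each block with $S_{(j)}\ne0$, we obtain for every $\theta$

$$\mathbb E\big[\|\hat\theta^*-\hat\theta^+\|^2\mid\mathcal F\big]\le D(X).\tag{18}$$

(i) By (18), the square roots of the maximal risks of $\hat y^*$ and $\hat y^+$ differ by at most $D_n^{1/2}$. Under (6), $D_n=o(r_n)$ uniformly on every scale, so Theorem 1 gives (4) for $\hat y^*$.

Suppose instead that $n^\gamma D_n$ is unbounded for some $\gamma<1$. Choose $\beta>1/2$ with $2\beta/(2\beta+1)\ge\gamma$. For the ellipsoid $\Theta(\{k^\beta\},1)$, inequality (12) with $d=\lceil n^{1/(2\beta+1)}\rceil$ gives $r_n=O(n^{-\gamma})$. This ellipsoid contains $0$, so the maximal risk of $\hat y^*$ is at least $D_n$.

(ii) Apply (15) to each block. On $\Omega_n$, (7) gives $\mu_j\ge1/2$ and $\|S_{(j)}-I\|_F^2\le4$, so

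$$D(X)\le20vJ\quad\text{on }\Omega_n.\tag{19}$$

Everywhere $\|S_{(j)}-I\|_F^2\le Nn^2\le n^3$. Under (5), the Cauchy–Schwarz inequality and Lemma 1 yield

$$D_n\le20vJ+v(n^3+6)\sum_{j=1}^J\big(\mathbb E\mu_j^{-2}\big)^{1/2}\,\mathbb P(\Omega_n^c)^{1/2}=O(J/n).$$

This implies (6).

(iii) The bound (19) does not use (5). By (17)–(19), $\mathbb E[\|\hat\theta^*-\hat\theta^+\|^2\mathbf 1(\Omega_n)]\le20vJ=o(r_n)$. Theorem 1 and the triangle inequality finish the proof. □

## Appendix

**Proof of Lemma 4.** Rotate the coordinates so that $\Sigma=\operatorname{diag}(s_1,\ldots,s_d)$. Among intervals of a given length, the centered one has the largest mass under a centered normal law. Thus $|b_i+\zeta_i|$ is stochastically at least $|\zeta_i|$. By independence, $\|b+\zeta\|$ is stochastically at least $\|\zeta\|$, a special case of the inequality of Anderson (1955). Both norms are positive almost surely. The quantity

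$$\|T(u)-T^+(u)\|=(vd/\|u\|-\|u\|)_+$$

is nonincreasing in $\|u\|$ and at most $\|T(u)\|$. This proves (14).

For (15), write $\|\zeta\|^2=vq$, where $q=\sum_is_i\xi_i^2$ and $\xi\sim\mathcal N_d(0,I)$. By the Cauchy–Schwarz inequality, $1/q\le\|\xi\|^{-4}\sum_i\xi_i^2/s_i$. By symmetry,

$$\mathbb E\frac{\xi_i^2}{\|\xi\|^4}=\frac1d\,\mathbb E\frac1{\|\xi\|^2}=\frac1{d(d-2)}.$$

Consequently,

$$\frac{\mathbb E\|T(\zeta)\|^2}v=\mathbb E\Big(q-2d+\frac{d^2}q\Big)\le\sum_{i=1}^d\Big(s_i-2+\frac d{(d-2)s_i}\Big)=\sum_{i=1}^d\frac{(s_i-1)^2+2/(d-2)}{s_i}.$$

It remains to use $s_i\ge\mu$ and $2d/(d-2)\le6$. □

The last lemma is not used in the proofs of the theorems. It supplies designs that satisfy (5).

**Lemma 5.** *Under Assumptions 1 and 3, condition (5) holds if the $x_k$ have densities bounded by a common constant $M$.*

**Proof.** Let $d_k$ be the distance from column $k$ of $X$ to the span of the other $N-1$ columns, and condition on those columns. Choose five disjoint sets of $N$ rows. Each set supports a unit vector orthogonal to the other columns. Let $V\in\mathbb R^5$ list the inner products of column $k$ with these five vectors. Then $d_k\ge\|V\|$.

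The coordinates of $V$ are conditionally independent. Each has density at most $M\sqrt N$, since each unit vector has an entry of modulus at least $N^{-1/2}$. The function $\|u\|^{-4}$ is integrable on the unit ball of $\mathbb R^5$, so

$$\mathbb Ed_k^{-4}\le1+C(M\sqrt N)^5.$$

In particular $X'X$ is almost surely invertible, and its inverse has diagonal entries $d_k^{-2}$. Since $S^{-1}=G+2n^{-1}I+n^{-1}(X'X)^{-1}$,

$$\mu_j^{-1}\le\operatorname{tr}S^{-1}=\operatorname{tr}G+\frac{2N}n+\frac1n\sum_{k=1}^Nd_k^{-2}.$$

Assumption 1 gives $\mathbb E(\operatorname{tr}G)^2=O(N^2)$, and (5) follows. □
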